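# Variable-Resolution Planning in POMDPs using the Value of Information: The Optimal Trade-off between Belief Points and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This work determines how regret falls with the number of belief points in partially observable Markov decision processes (POMDPs) with contracting belief updates and typical rewards. The standard guarantee, with or without macro-actions, is that a $\delta$-cover of the reachable belief space yields regret $O(\delta)$. Suppose that belief updates contract by a factor $k$, that near-optimal policies branch on observations at rate $B$, and that $D=\log B/\log(1/k)>1$. We show that, under small random reward offsets, essentially the same number of points yields expected regret $\delta^{2D/(D-1)-o(1)}$. The planner that attains this rate is not given a cover. Around each point, it computes a radius within which the value of information is provably low. A matching lower bound shows that no finite-state controller achieves a better exponent. The exponent does not depend on the number of actions, and it grows without bound as open-loop execution lowers $B$ toward $1/k$.

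## 1 Introduction

The difficulty of POMDP planning is commonly measured by the covering number of the reachable belief space (RBS) [8]. Flaspohler, Roy and Fisher [6] proposed to shrink this space by acting in open loop wherever the value of information (VoI) is low. Their regret bound is linear in the covering radius $\delta$ of the belief set, as are the earlier point-based bounds [8, 15]. They read it as a trade-off between the complexity of a policy and its performance. This leaves open what the best trade-off is, and how much open-loop execution can improve it.

We answer both questions for contracting models with randomly perturbed rewards. The main idea is that an error in the belief costs nothing until it changes a decision. A decision $l$ steps ahead can be reached along about $B^l$ observation sequences, but by then the error has shrunk by $k^l$. The resolution needed at a belief is therefore set by the product $Bk$, and it is usually much coarser than the target accuracy.

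Suppose the near-optimally reachable beliefs have a $\delta$-cover of size $O(\delta^{-d})$. Our main result (Theorem 5.2) gives a planner whose number of belief points per stage, $N$, and regret, $r_H$, satisfy

$$\mathbb E N\le \delta^{-d-o(1)},\qquad \mathbb E\, r_H\le \delta^{\frac{2D}{D-1}-o(1)},\qquad D=\frac{\log B}{\log(1/k)},\tag{1}$$

up to factors independent of $\delta$. Regret $\epsilon$ thus takes $\epsilon^{-\frac d2(1-1/D)-o(1)}$ points, where the covering bound asks for $\epsilon^{-d}$. For $d=D=2$, this is $\epsilon^{-1/2}$ in place of $\epsilon^{-2}$. Theorem 6.1 shows that the exponent is optimal for every integer $B\ge2$, every $k\in(1/B,1)$ and every $d\in[1,D]$.

The parameters $d$ and $D$ describe two separate benefits of macro-actions. Acting in open loop can lower $d$, which is the benefit identified in [6]. It also lowers $D$, and so raises the power of $\delta$ in the regret. A covering argument does not detect this second effect. Once $Bk\le1$, the number of points is $\epsilon^{-o(1)}$, even though there are exponentially many action sequences to choose from.

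The following sections describe the planner, prove Eq. 1, extend the upper bound to stationary models with periodic offsets, and give the lower bounds.

## 2 Related Work

Point-based value iteration has error linear in the covering radius [15]. Lee, Rong and Hsu [8] bound planning time by the covering number, using a depth-first search that reuses the result at any nearby solved belief. Our planner is that search with a different rule for what counts as nearby. Variable resolution has long been used as a heuristic [14, 21], and tracing decision boundaries backward through the belief update goes back to Sondik [17].

VoI macro-actions [6] have been followed by online planners that selectively ignore observations while bounding the loss [10, 12]. Filter stability gives guarantees for finite-window policies [7, 9], and controllers with limited memory are studied in [11]. Convex approximation offers a different rate: a Lipschitz convex function on a $d$-dimensional simplex can be approximated by $N$ affine pieces with error $O(N^{-2/d})$, and in general no better [4]. The rate in Eq. 1 is strictly faster, and its $d$ refers only to the near-optimal RBS. We know of no earlier upper or lower bound with this exponent.

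Our random offsets follow smoothed analysis [18], and Lemma 5.4(ii) is the usual isolation argument [2]. That rare near-ties turn a first-order value error into second-order regret is the action-gap phenomenon [5]. It accounts for the factor 2 in Eq. 1, but not for the factor $D/(D-1)$. Our lower bound stores digit expansions in a belief, a device due to Rabin [16].

## 3 Planning Preliminaries

A POMDP has finite state, action and observation sets $\mathcal S,\mathcal A,\mathcal Z$, with $|\mathcal A|\ge2$. It has an initial belief $b_0$, stages $t=0,\dots,H-1$, and a discount $\gamma\in(0,1]$. Transitions and observations are given by the matrices
$$M_t^{a,z}(s,s')=T_t(s'\mid s,a)\,O_t(z\mid s',a).$$
Let $\mathcal Z_t(a)$ be the set of observations that can follow $a$. An open-loop action has only one.

The reward is $R_t(s,a)+\xi_{t,a}$, where $R_t(s,a)\in[0,1]$ is arbitrary. The *offsets* $\xi_{t,a}$ are independent. Each is supported on an interval in $[0,1]$ and has density at most $\phi$. They are drawn once, before planning, and are known to the planner. Values and regret always refer to the model with its offsets.

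A *word* $w$ is a sequence of action–observation pairs at consecutive stages. We write $P(w\mid b)$ for the probability of its observations given its actions and the starting belief $b$. The resulting belief is $b^w$. An update of probability zero may be defined in any way consistent with the next assumption. Let $\mathcal G_t=\{b_0^w:|w|=t\}$, and let $\|\cdot\|$ denote total variation distance.

**Assumption 3.1.** *There are $k\in(0,1)$, $C\ge1$ and a metric on each $\mathcal G_t$ such that, for all $b,b'\in\mathcal G_t$, $a\in\mathcal A$ and $z\in\mathcal Z_t(a)$,*
$$\|b-b'\|\le \operatorname{dist}(b,b')\le C\|b-b'\|,\qquad \operatorname{dist}(b^{a,z},b'^{a,z})\le k\operatorname{dist}(b,b').$$

This is stronger than the open-loop non-expansion used in [6]. Two standard cases satisfy it.

- If the transition probabilities and the likelihoods of observations in $\mathcal Z_t(a)$ are bounded below, it holds for Hilbert's projective metric [1, 3].
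- Suppose the open-loop dynamics contract $\|\cdot\|$ by $k_0$, and the agent senses once every $\ell$ steps with likelihood ratios at most $\Gamma$. Bayes' rule is then $\Gamma$-Lipschitz. The metric $\Gamma^{(t\bmod\ell)/\ell}\|\cdot\|$ gives $k=k_0\Gamma^{1/\ell}$, provided this is below 1.

Let $V_t$ and $Q_t$ be the optimal value functions. Define
$$\Delta_t(b,a)=V_t(b)-Q_t(b,a),\qquad \operatorname{lead}_t(b,a)=Q_t(b,a)-\max_{a'\ne a}Q_t(b,a'),$$
and let $\operatorname{gap}_t(b)=\max_a\operatorname{lead}_t(b,a)$. An action is *$x$-optimal* if $\Delta_t\le x$, and *$x$-marginal* if $|\operatorname{lead}_t|\le x$.

Put $\Lambda=\sum_{t<H}\gamma^t$ and $L=2\Lambda$. Every plan has value $\langle b,\alpha\rangle$ for some $\alpha\in[0,L]^{\mathcal S}$. Hence $\Delta$, lead and gap are $2L$-Lipschitz in $b$.

A *controller* has a set of nodes at each stage. A node selects an action and, given the observation, a next node. Its regret $r_H$ is $V_0(b_0)$ minus its value. By telescoping,
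$$r_H=\sum_{t<H}\gamma^t\,\mathbb E[\Delta_t(b_t,a_t)\mid\xi].\tag{2}$$

## 4 Generating Variable-Resolution Controllers

### 4.1 Value of Information for Merging Beliefs

The value of a signal with random posterior $b$ is $\mathbb EV_t(b)-V_t(\mathbb Eb)$. Suppose a single plan is within $e$ of optimal throughout a set of beliefs. Then every signal whose posteriors lie in that set has value at most $e$, and the agent can afford to forget where in the set it is. Our planner finds balls with this property. When all observations lead to the same ball, the step is open-loop, and a chain of such steps is a macro-action.

### 4.2 Backing Up Radii

The planner takes a VoI threshold $\tau$, a slack $\theta\in(0,(1-k)/2]$ and a pruning accuracy $\rho\in[\tau,1]$. Put
$$k'=k/(1-\theta)<1,\qquad \bar r=\rho/(2L).$$
It uses candidate sets $\mathcal A_t(b)$ that contain every $\rho$-optimal action and only $3\rho$-optimal actions. These are constructed below.

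Each node $y$ stores a belief $b_y$, an action $a_y$, a vector $\alpha_y$ and a radius $r_y$. The controller starts at $\mathrm{Solve}(0,b_0)$.

**$\mathrm{Solve}(t,b)$**

1. If $t=H$, return a terminal node with $\alpha=0$ and $r=\infty$.
2. If a stored stage-$t$ node $y$ has $\operatorname{dist}(b,b_y)\le\theta r_y$, return it.
3. For each $a\in\mathcal A_t(b)$ and $z\in\mathcal Z_t(a)$, compute the child $y_{a,z}=\mathrm{Solve}(t+1,b^{a,z})$. Set
$$\alpha_a=R_t(\cdot,a)+\xi_{t,a}+\gamma\sum_zM_t^{a,z}\alpha_{y_{a,z}}.$$
4. Create a node $y$ with $b_y=b$. Let $a_y$ maximize $\langle b,\alpha_a\rangle$, and set $\alpha_y=\alpha_{a_y}$. Let $\mu_y$ be the margin over the second-best candidate, or $\infty$ if there is none.
5. Store and return $y$, with
$$r_y=\min\Big\{\bar r,\ \frac{\mu_y+\tau}{2L},\ \min_{a,z}\frac{r_{y_{a,z}}}{k'}\Big\}.\tag{3}$$

During execution, node $y$ plays $a_y$ and moves to $y_{a_y,z}$. Two facts follow from the construction. First, every radius is at least $\tau/(2L)$. Second, two nodes at the same stage with radii at least $r$ are more than $\theta r$ apart, since step 2 would otherwise have prevented the later one.

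To obtain the candidate sets, keep a second table for a *coarse* copy of Solve that uses all actions and threshold $\rho/\Lambda$. By Lemma 5.3 below, one backup from this copy gives estimates $\bar Q\in[Q-\rho,Q]$. The actions within $2\rho$ of the best estimate form a valid candidate set.

**Method Summary** The planner searches forward over beliefs and backs up radii along with $\alpha$-vectors. A close decision forces a small radius, and this constraint relaxes by $1/k'$ with each step backward.

Each node costs one backup and $O(|\mathcal A||\mathcal Z|)$ lookups. Lookups can use one grid for each dyadic range of radii. By the separation property, only a number of nodes depending on $|\mathcal S|$ and $C$ need be examined in each grid. For fixed $|\mathcal S|$, $|\mathcal A|$, $|\mathcal Z|$ and $C$, the number of arithmetic operations and distance evaluations is therefore within logarithmic factors of the number of nodes.

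## 5 Analysis

Let $\mathcal R_t^\sigma\subseteq\mathcal G_t$ be the set of beliefs reachable from $b_0$ using only $\sigma$-optimal actions.

**Assumption 5.1.** *There are $\sigma_0\in(0,1]$, $B\ge1/k$ and $0\le d\le D=\log B/\log(1/k)$ such that the following hold for all offsets in their intervals.*

*(a) From any $b\in\mathcal G_t$, the tree of any deterministic policy that takes only $\sigma_0$-optimal actions has at most $CB^l$ words of length $l$.*

*(b) For every $\delta\in(0,1]$, each $\mathcal R_t^{\sigma_0}$ is covered by $C\delta^{-d}$ sets of diameter at most $\delta$.*

Part (a) always holds with $B=\max(|\mathcal Z|,1/k)$. If near-optimal policies sense at most once every $\ell$ steps, it holds with $B=\max(|\mathcal Z|^{1/\ell},1/k)$ and $C\ge|\mathcal Z|$. Part (b) is optional.

**Theorem 5.2.** *Under Assumptions 3.1 and 5.1, for every $\eta\in(0,1)$ there are choices of $\theta$ and $\rho$ with the following property. For every $\tau\in(0,1)$, the planner with threshold $\min(\tau,\rho)$ always has $r_H\le\Lambda\tau$, and*
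$$\mathbb EN_t\le K\tau^{-d(1-1/D)-\eta},\qquad \mathbb E\,r_H\le K\tau^{2-\eta}.\tag{4}$$
*Here $N_t$ counts all nodes created at stage $t$. Without Assumption 5.1(b), the same holds with $d=D$. The factor $K$ is polynomial in $\Lambda,C,\phi,1/\sigma_0$ and $|\mathcal S|$, with degree and coefficients depending only on $|\mathcal A|,|\mathcal Z|,B,k,\eta$.*

Setting $\tau=\delta^{D/(D-1)}$ gives Eq. 1. The proof has three parts. Lemma 5.3 shows that the radii are safe. Lemma 5.5 shows that the choice of actions adds almost nothing to the branching rate. Lemmas 5.6 and 5.7 then bound the size and the regret.

Throughout, we assume $\tau\le\rho$ and set
$$\sigma=6\rho=\min\Big\{\sigma_0,\ \frac{(2|\mathcal A|^3|\mathcal Z|)^{-1/\theta}}{2|\mathcal A|\phi}\Big\}.\tag{5}$$
The symbol $K$ denotes a factor of the kind in the theorem. It may depend on $\theta$ and change from line to line. Constants in $O(\theta)$ depend only on $|\mathcal A|,|\mathcal Z|,B,k$. Powers of $\log(1/\tau)$ are absorbed into $K\tau^{-O(\theta)}$.

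### 5.1 Error from Reusing a Node

**Lemma 5.3.** *Suppose the candidate sets contain every $\rho$-optimal action. Let $y$ be a stage-$t$ node, and let $b\in\mathcal G_t$ satisfy $\operatorname{dist}(b,b_y)\le r_y$. Then:*

*(i) for every candidate $a$ at $y$ and every $z$, the belief $b^{a,z}$ is within the radius of $y_{a,z}$;*

*(ii) $V_t(b)-\langle b,\alpha_y\rangle\le e_t$, where $e_H=0$ and $e_t=\tau+\gamma e_{t+1}\le\Lambda\tau$.*

*Proof.* Write $y'=y_{a,z}$. Part (i) is trivial if $y'$ is terminal. Otherwise, Eq. 3 and step 2 give
$$\operatorname{dist}(b^{a,z},b_{y'})\le kr_y+\theta r_{y'}\le(1-\theta)r_{y'}+\theta r_{y'}.$$

For (ii), use backward induction. Let $a$ be optimal at $b$. Since $2L\bar r=\rho$, it is $\rho$-optimal at $b_y$, and so it is a candidate. By (i) and the induction hypothesis,
$$V_t(b)=Q_t(b,a)\le\langle b,\alpha_a\rangle+\gamma e_{t+1}.$$
If $a=a_y$, we are done. Otherwise $\langle b,\alpha_a-\alpha_y\rangle\le-\mu_y+2Lr_y\le\tau$. $\square$

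### 5.2 Counting Near-Optimal Words

Near-ties are rare at any fixed belief. However, the planner's beliefs depend on the same offsets that decide whether they are near-ties. We remove this dependence by freezing one offset at a grid point.

Fix a stage $s$. In the interval of each $\xi_{s,a}$, choose at most $2/\rho$ grid points such that every value is within $\rho$ of one. For a grid point $g$, let $\xi^{a,g}$ be $\xi$ with $\xi_{s,a}$ replaced by $g$.

**Lemma 5.4.** *(i) If $|\xi_{s,a}-g|\le\rho$, then every $\Delta_t(b,a')$ differs by at most $\rho$ between $\xi$ and $\xi^{a,g}$.*

*(ii) Condition on all offsets except $\xi_{s,a}$, and let $b$ be determined by them. The probability that $a$ is $x$-marginal at $b$ at stage $s$ is at most $2\phi x$.*

*Proof.* Raising one offset by $h$ raises every $Q$-value by an amount in $[0,h]$, which gives (i). For (ii), $\operatorname{lead}_s(b,a)$ equals $\xi_{s,a}$ plus a function of the other offsets. $\square$

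Fix reference beliefs $\nu_t\in\mathcal G_t$ independently of $\xi$. Let $j$ be the least integer with $2LCk^j\le\rho$. Call a word starting at stage $t$ *good* if each action after its first $j$ is $\sigma$-optimal at $\nu_t^u$, where $u$ is the preceding prefix. Let $W_{t,l}(\xi)$ be the set of good words of length $l$.

After $j$ steps, changing the starting belief changes $\Delta$ by at most $\rho$. Together with Lemma 5.4(i), this gives:

> $(\ast)$ Suppose the actions of $w$ are $4\rho$-optimal under $\xi$ along the trajectory from some $b\in\mathcal G_t$. Then $w$ is good under $\xi$. It is also good under $\xi^{a,g}$ whenever $|\xi_{s,a}-g|\le\rho$.

Call a proper prefix $u$ a *tie* if $\operatorname{gap}_{t+|u|}(\nu_t^u)\le\sigma$. Let $J_{t,l}$ be the largest number of ties in any word of length $l$ from stage $t$. Let $f(w)=\sum_{s\in\mathcal S}P(w\mid s)$.

**Lemma 5.5.** *For all offsets in their intervals,*
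$$|W_{t,l}|\le KB^l|\mathcal A|^{J_{t,l}},\qquad \sum_{w\in W_{t,l}}f(w)\le K|\mathcal A|^{J_{t,l}}.\tag{6}$$
*For any fixed offsets at stages $t+l$ and later,*
$$\mathbb E|\mathcal A|^{2J_{t,l}}\le2|\mathcal A|^{2\theta l}.\tag{7}$$

*Proof.* Draw a deterministic policy at random by choosing an action independently and uniformly at every prefix $u$. Choose among all actions if $|u|<j$, and among the $\sigma$-optimal actions at $\nu_t^u$ otherwise. After the first $j$ steps, the choice is forced except at ties. Each good word therefore belongs to the policy's tree with probability at least $|\mathcal A|^{-j-J_{t,l}}$.

Every such tree has at most $|\mathcal Z|^jCB^l$ words of length $l$, by Assumption 5.1(a). Their total $f$-weight is at most $|\mathcal S|$. Averaging over the policy and using $(|\mathcal A||\mathcal Z|)^j\le K$ proves Eq. 6.

For Eq. 7, fix a word and reveal the offsets from the last stage backward. A tie at stage $s$ depends only on offsets at stages $s$ and later. Given the later ones, its probability is at most $p=2|\mathcal A|\phi\sigma$, by Lemma 5.4(ii). A union bound over words and sets of positions, followed by Eq. 5, gives
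$$\Pr(J_{t,l}>\theta l)\le(|\mathcal A||\mathcal Z|)^l\,2^l\,p^{\theta l}\le|\mathcal A|^{-2l}.$$
Since $J_{t,l}\le l$, Eq. 7 follows. $\square$

### 5.3 Number of Belief Points

**Lemma 5.6.** $\ \mathbb EN_t\le K\tau^{-d(1-1/D)-O(\theta)}$.

*Proof.* Grouping histories by their last $m$ symbols covers $\mathcal G_t$ by at most $(|\mathcal A||\mathcal Z|)^m$ sets of diameter at most $Ck^m$. By separation, there are at most $K$ coarse nodes and at most $K$ nodes of radius $\bar r$.

Split the remaining nodes into classes $\delta/2\le r_y<\delta$, where $\delta=\bar r2^{-i}>\tau/(2L)$. There are $O(1+\log(1/\tau))$ classes. Fix one, and let $n_\delta$ be its size.

*Step 1: a cover.* For each offset vector, partition $\mathcal R_t^{4\rho}$ into the least possible number $M$ of sets of diameter at most $\theta\delta/2$. Choose a representative in each set by a fixed rule. We claim that
$$(\mathbb EM^2)^{1/2}\le K\tau^{-O(\theta)}\delta^{-d},\tag{8}$$
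and that this remains true when an offset at stage $t$ or later is frozen.

Under Assumption 5.1(b), the claim is immediate. Otherwise, let $m$ be the least integer with $Ck^m\le\theta\delta/2$, or $t$ if that is smaller. Grouping by the last $m$ symbols and using $(\ast)$ gives $M\le|W_{t-m,m}|$. Since $B^m\le K\delta^{-D}$, Lemma 5.5 gives Eq. 8 with $d=D$.

Solve passes exact beliefs down the recursion, so every $b_y$ lies in $\mathcal R_t^{3\rho}$. By separation, each set of the partition contains at most one node of the class. Hence $n_\delta\le M$.

*Step 2: a small radius is caused by a near-tie.* Start from a node $y=y_0$ of the class and repeatedly follow a minimizing term in Eq. 3. The radii decrease, so the term $\bar r$ is never a minimizer. We obtain a word $w$ of length $l\ge0$ and nodes $y_0,\dots,y_l$ with $r_{y_i}=(k')^ir_y$ and
$$\mu_{y_l}+\tau=2Lr_{y_l}\le2L\delta(k')^l.\tag{9}$$

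By Lemma 5.3(i), the trajectory of $w$ from $b_y$ stays within the radii of these nodes. Its actions are $3\rho$-optimal at the stored beliefs, and hence $4\rho$-optimal along the trajectory.

By Lemma 5.3(ii), the two best candidates at $y_l$ are both $(\mu_{y_l}+\Lambda\tau)$-optimal at $b_{y_l}$. So an optimal action $a$ at $b_{y_l}$ is $2L\Lambda\delta(k')^l$-marginal there. If $c\in\mathcal G_t$ is within $\delta$ of $b_y$, then $c^w$ is within $2\delta(k')^l$ of $b_{y_l}$. Thus $a$ is $x_l$-marginal at $c^w$, where
$$x_l=6L\Lambda\delta(k')^l.$$

*Step 3: counting the near-ties.* Assign to $y$ the length $l$, the action $a$, and a grid point $g$ within $\rho$ of $\xi_{t+l,a}$. Fix $(l,a,g)$ and consider the nodes assigned this triple.

Each such node has $b_y\in\mathcal R_t^{4\rho}(\xi^{a,g})$ by Lemma 5.4(i), and $w\in W_{t,l}(\xi^{a,g})$ by $(\ast)$. Map it to $(c,w)$, where $c$ represents $b_y$ in the partition for $\xi^{a,g}$. By separation, this map is injective.

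The set of available pairs $(c,w)$ does not depend on $\xi_{t+l,a}$. By Lemma 5.4(ii), the expected number of these nodes is therefore at most
$$2\phi x_l\,\mathbb E\big[M(\xi^{a,g})\,|W_{t,l}(\xi^{a,g})|\big]\le K\tau^{-O(\theta)}\delta^{1-d}\big(Bk'|\mathcal A|^\theta\big)^l.\tag{10}$$
The inequality uses Cauchy–Schwarz, Eq. 8 and Lemma 5.5.

Eq. 9 gives $(k')^{-l}\le2L\delta/\tau\le1/\tau$. In particular, $l=O(\log(1/\tau))$. Since $B=k^{-D}$ and $D\ge1$,
$$\big(Bk'|\mathcal A|^\theta\big)^l=(k')^{-l(D-1)}\big(|\mathcal A|^\theta(1-\theta)^{-D}\big)^l\le(2L\delta/\tau)^{D-1}\tau^{-O(\theta)}.$$
Sum Eq. 10 over $(l,a,g)$ and combine it with Step 1:
$$\mathbb En_\delta\le K\tau^{-O(\theta)}\,\delta^{-d}\min\{1,\ \delta^D\tau^{1-D}\}.$$
Because $d\le D$, we have $\min\{1,x\}\le x^{d/D}$. The right side is thus at most $K\tau^{-d(1-1/D)-O(\theta)}$. Summing over the classes completes the proof. $\square$

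### 5.4 Expected Regret

**Lemma 5.7.** $\ \mathbb E\,r_H\le K\tau^{2-O(\theta)}$.

*Proof.* By Lemma 5.3, the true belief $b_t$ always lies within the radius of the current node. The action $a_t$ is therefore both $4\rho$-optimal and $\Lambda\tau$-optimal at $b_t$. It incurs a loss only if it is $\Lambda\tau$-marginal.

Let $m=\min\{t,\lceil\log(1/\tau)/\log(1/k)\rceil\}$, and let $w$ be the last $m$ symbols of the history. Then $\|b_t-\nu_{t-m}^w\|\le C\tau$. A loss thus requires some action to be $x$-marginal at $\nu_{t-m}^w$, where $x=(\Lambda+2LC)\tau$.

Given $\xi$, any particular $w$ occurs with probability at most $f(w)$. Freeze the marginal action's offset at stage $t$, and apply $(\ast)$ and Lemmas 5.4 and 5.5:
$$\Pr\big(\Delta_t(b_t,a_t)>0\big)\le\sum_{a,g}2\phi x\;\mathbb E\!\!\sum_{w\in W_{t-m,m}(\xi^{a,g})}\!\!f(w)\le K\tau|\mathcal A|^{\theta m}\le K\tau^{1-O(\theta)}.$$
Multiply by the largest possible loss, $\Lambda\tau$, and use Eq. 2. $\square$

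**Analysis Summary** Up to factors $K\tau^{-O(\theta)}$, a region of diameter $\delta$ needs its own node with probability at most $\delta(\delta/\tau)^{D-1}$. Refinement thins out below $\delta=\tau^{1-1/D}$, although every decision is accurate to order $\tau$. Only a fraction of order $\tau$ of the decisions are wrong.

*Proof (Theorem 5.2).* Lemma 5.3(ii) at the root gives $r_H\le\Lambda\tau$. Choose $\theta$ small enough that the $O(\theta)$ terms in Lemmas 5.6 and 5.7 are at most $\eta$. If $\tau>\rho$, apply these lemmas with threshold $\rho$ and absorb the powers of $1/\rho$ into $K$. $\square$

### 5.5 Stationary Models

The upper bound does not require fresh randomness at every stage. In this subsection, $H=\infty$, $\gamma<1$, and $T,O,R$ are stationary. Assumption 3.1 holds with one metric on a set $\mathcal G\ni b_0$ that is closed under updates. We use $\mathcal G_t=\mathcal G$ and $\nu_t=b_0$.

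The offsets repeat with a period $P$ such that $\gamma^P<1/2$. They range over a box in $[0,1]^{P\times\mathcal A}$ on which Assumption 5.1 holds. As before, part (b) may be dropped by taking $d=D$.

**Theorem 5.8.** *For Lebesgue-almost every $\xi$ in the box and every $\eta\in(0,1)$, there is a finite $K$ with the following property. For each $\tau\in(0,1)$, some controller with at most $K\tau^{-d(1-1/D)-\eta}$ nodes in total has regret at most $K\tau^{2-\eta}$.*

Raising the periodic offset $\xi_{s,a}$ by $h$ raises $Q_s(b,a)$ by at least $h$. It raises $Q_s(b,a')$ for $a'\ne a$ by at most $h\gamma^P/(1-\gamma^P)$. The lead of $a$ therefore increases at a rate bounded away from zero. For every fixed $b$,
$$\operatorname{vol}\{\xi:\ a\text{ is }x\text{-marginal at }b\text{ at stage }s\}\le Kx.\tag{11}$$
This replaces Lemma 5.4(ii). The next lemma replaces Eq. 7.

**Lemma 5.9.** *For every $\theta>0$ and almost every $\xi$, there are a tie tolerance $\sigma>0$ and a finite $J$ such that $J_{t,l}\le\theta l+J$ for all $t,l$.*

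*Proof.* Let $G_\xi(b)=\min_t\operatorname{gap}_t(b)$. This is a minimum over $P$ phases and is continuous in $(\xi,b)$. For a two-sided sequence $x$ of action–observation pairs, let $b_m(x)$ be the result of applying $x_{-m},\dots,x_{-1}$ to $b_0$. By contraction, $b_m$ converges to a continuous function $b_\infty$, with error at most $Ck^m$.

Suppose the claim fails on a Borel set $E$ of positive volume. For each $\xi\in E$ and each integer $i\ge1$, some word of length $l>i$ has more than $\theta l+i$ proper prefixes $u$ with $G_\xi(b_0^u)\le1/i$. Draw $\xi$ uniformly from $E$, and take the first such word in a fixed enumeration. Pad it to a two-sided sequence and place the origin at a uniformly random position of the word.

By compactness, these joint laws have a weak limit along a subsequence of $i\to\infty$. In the limit, $\xi$ is uniform on $E$, and the law is invariant under shifting $x$. For each $\epsilon>0$, the closed event $G_\xi(b_\infty(x))\le\epsilon$ has probability at least $\theta$ for all large $i$, since the first $i$ positions can be discarded. Hence $G_\xi(b_\infty(x))=0$ with limiting probability at least $\theta$.

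Now consider the event $G_\xi(b_m(x))\le2LCk^m$. It has probability at least $\theta$ under the limit law. By Eq. 11, it has probability $O(k^m)$ under the product of the marginals. The data-processing inequality gives
$$I(\xi;\,x_{-m},\dots,x_{-1})\ge\theta m\log(1/k)-O(1).$$

On the other hand, $x$ is stationary given $\xi$. The entropy rate of a mixture of stationary finite-alphabet processes equals the average of their entropy rates, by Jacobs' theorem [20, Theorem 8.4]. The mutual information is therefore $o(m)$, a contradiction. $\square$

*Proof (Theorem 5.8).* Fix $\theta$. By Lemma 5.9, almost all of the box is a countable union of Borel sets $E$ with two properties:

- The lemma holds throughout $E$ with common values of $J$ and $\sigma=6\rho\le\sigma_0$.
- The set $E$ is small enough that each $\Delta_t(b,a)$ varies by at most $\rho$ on it.

Fix such a set and a point $\xi'\in E$.

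For $\tau\le\rho$, run Solve to the least horizon $H'$ with $\gamma^{H'}\le\tau^2$. Use candidate sets for the infinite-horizon values, and use threshold $\tau_t=\tau+L\gamma^{H'-t}$ at stage $t$. The terminal node repeats a fixed action. The proof of Lemma 5.3, started from $e_{H'}=L$, gives $e_t\le(H'+1)\tau_t$.

Repeat the proofs of Lemmas 5.6 and 5.7, integrating over $E$. Use the fixed vector $\xi'$ in place of every $\xi^{a,g}$, Eq. 11 in place of Lemma 5.4(ii), and Lemma 5.9 in place of Eq. 7. In Lemma 5.6, $x_l$ grows by a factor of at most $H'+1=O(1+\log(1/\tau))$. The bound on $l$ is unchanged because $\tau_t\ge\tau$. In Lemma 5.7, the error $\Lambda\tau$ becomes $(H'+1)\tau_t$. For the total number of nodes $N$ and the regret $r_\infty$, we obtain
$$\int_EN\,d\xi\le K\tau^{-d(1-1/D)-O(\theta)},$$
$$\int_Er_\infty\,d\xi\le K\tau^{-O(\theta)}\sum_{t<H'}\gamma^t\tau_t^2+L\gamma^{H'}\le K\tau^{2-O(\theta)}.$$

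Choose $\theta$ so that the $O(\theta)$ terms are at most $\eta/2$. Markov's inequality and the Borel–Cantelli lemma give both bounds along $\tau=2^{-i}$, for almost every $\xi\in E$ and all large $i$. Rounding $\tau$ down and enlarging $K$ covers all $\tau$. Finally, intersect over a sequence $\eta\to0$. $\square$

## 6 Lower Bounds

We return to finite horizons and take $\gamma=1$. The controllers in this section may be randomized and may be chosen with full knowledge of the offsets.

Both constructions use the same dynamics. The state consists of a hidden *label* and the latest observation. At each step, a digit $z\in\{0,\dots,B-1\}$ is drawn uniformly and observed. With probability $k$, the label is kept. Otherwise it is redrawn from a distribution that depends on the stage and on $z$. Actions affect only rewards. Assumption 3.1 holds in total variation with rate $k$, and Assumption 5.1(a) holds with rate $B$.

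### 6.1 The Exponent Is Optimal

**Theorem 6.1.** *Fix an integer $B\ge2$, $k\in(1/B,1)$ and $d\in[1,D]$. There are constants $c>0$, $C$, $\phi$ and a finite state space with the following property. For every $N\ge1$, some two-action POMDP with horizon $O(\log(2N))$ satisfies Assumptions 3.1 and 5.1 with $\sigma_0=1$. For all offsets in $[0,1/\phi]$, every controller for it with at most $N$ nodes per stage has*
$$r_H\ge c\,N^{-\frac{2D}{d(D-1)}}.$$

*Proof.* The model writes a random point into the belief, adds a random shift, and then tests the result against thresholds.

Put $\lambda=B^{-1/d}\in[1/B,k]$, and fix $n$ with $\lambda^n\le1/(2B)$. Labels are pairs $(h,v)\in\{0,\dots,n\}\times\{0,1\}$. Initially $h$ is uniform and $v=0$. A redraw picks $h$ uniformly and sets $v=1$ with probability $u_h$. The vector $u\in[0,1]^{n+1}$ depends on the stage and the digit.

Let $\beta=(1-k)/(n+1)$, and write the posterior probability of $(h,1)$ as $\beta x_h$. Then $x$ starts at zero and evolves by $x\leftarrow kx+u$. Let $\mathbf e_0,\dots,\mathbf e_n$ be the coordinate vectors.

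*Writing.* Let $\ell$ be the least integer with $B^\ell\ge2N$ and $\ell\ge\ell_0$, where the constant $\ell_0$ is fixed below. The first phase has $\ell$ steps. Index its digits $z_0,\dots,z_{\ell-1}$ backward from the end of the phase. Let digit $z_r$ contribute the following to the final vector $X$:
$$\begin{cases}z_rB^{-j-1}\,\mathbf e_0&\text{if }r=\lfloor jd\rfloor\text{ for an integer }j\ge0,\\[2pt] z_rB^{-1}\lambda^r\,\mathbf e_{1+(r\bmod n)}&\text{otherwise.}\end{cases}$$
In both cases the coefficient of $z_r$ lies in $[\lambda^r/B^2,\lambda^r/B]$. The required $u$ is $k^{-r}$ times the contribution. It lies in $[0,1]^{n+1}$ because $\lambda\le k$. All coordinates of $X$ lie in $[0,1]$.

Two different digit strings give vectors that differ by at least $\delta=\lambda^\ell/(2B^2)$ in some coordinate. In coordinate 0, this follows from uniqueness of finite base-$B$ expansions. In any other coordinate, the largest differing term is at least twice the sum of all smaller ones, because $\lambda^n\le1/(2B)$.

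Define $F_0(x)=x_0$, and $F_h(x)=x_0+x_h$ for $h\ge1$. Then $X$ is uniform on $B^\ell$ points, and any two of them differ by at least $\delta/2$ under some $F_h$.

*Shifting.* Let $i$ be the least integer with $(Bk)^i\ge6/\delta$. Choose $\ell_0$ large enough that $k^i\le1/8$. The second phase has $i$ digits $q_r$, again indexed backward. Digit $q_r$ contributes $q_rB^{-r-1}\mathbf e_0$ to the vector at the end of this phase, which is feasible because $Bk>1$. That vector is
$$U\mathbf e_0+k^iX,$$
where $U$ is independent of $X$ and uniform on the multiples of $B^{-i}$ in $[0,1)$.

*Testing.* There are $n+1$ final stages, indexed by $h=0,\dots,n$, with $u=0$. At test $h$, action 1 earns reward 1 if the label belongs to $\{(0,1),(h,1)\}$. Action 0 earns $\beta k^h/2$. All other rewards $R_t$ are zero.

Take $1/\phi=\beta k^n/8$. Including the offsets, the advantage of action 1 at test $h$ is
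$$\beta k^h\big(U+k^iF_h(X)-\zeta_h\big),\qquad\text{for some }\zeta_h\in[3/8,5/8].\tag{12}$$

*Covering number.* During writing, a digit received $r$ steps ago contributes at most $\lambda^r$ to the current vector, again because $\lambda\le k$. The last $m$ digits thus determine the belief to within $O(\lambda^m)$.

After writing, coordinate 0 is covered by $O(\lambda^{-m})=O(B^{m/d})$ intervals of length $\lambda^m$. The other coordinates are determined to within $O(\lambda^m)$ by the digits $z_r$ with $r<m$ that were not assigned to coordinate 0. There are at most $m(1-1/d)$ of these. The latest observation adds a factor $B$.

At every stage, all reachable beliefs are therefore covered by $O(B^m)=O(\lambda^{-md})$ sets of diameter $O(\lambda^m)$. This verifies Assumption 5.1(b) with $C$ independent of $N$.

*Regret.* Let $Y$ be the controller's node after writing. Given $Y$, draw an independent copy $X'$ of $X$. Then
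$$\Pr(X=X')=\sum_{y,x}\Pr(X=x,Y=y)\Pr(X=x\mid Y=y)\le NB^{-\ell}\le\tfrac12.$$

Suppose $X\ne X'$. After exchanging them if necessary, some $h$ has $k^i(F_h(X')-F_h(X))\ge3B^{-i}$. The interval
$$\big[\zeta_h-k^iF_h(X')+B^{-i},\ \ \zeta_h-k^iF_h(X)-B^{-i}\big]$$
lies in $[1/8,5/8]$ and has length at least $B^{-i}$. It therefore contains a possible value of $U$. At that value, Eq. 12 has opposite signs for $X$ and $X'$, and magnitude at least $\beta k^nB^{-i}$ for both.

Given $Y$ and $U$, the controller's action has the same distribution in the two cases. Its two expected losses therefore sum to at least $\beta k^nB^{-i}$. This value of $U$ has probability $B^{-i}$, so averaging gives
$$r_H\ge\tfrac14\beta k^nB^{-2i}.$$
Finally, $B^i=\big((Bk)^i\big)^{D/(D-1)}\le(6Bk/\delta)^{D/(D-1)}$, and $\delta=\Omega(N^{-1/d})$. The horizon is $\ell+i+n+1=O(\log(2N))$. $\square$

On these instances, the factor $K$ of Theorem 5.2 is polylogarithmic in $N$. The upper and lower exponents therefore agree.

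### 6.2 The Offsets Are Necessary

**Proposition 6.2.** *Fix $B$ and $k$ as above. For every $N\ge1$, there is a POMDP without offsets that satisfies Assumptions 3.1 and 5.1 with $d=D$ and $C$ independent of $N$. It has $B$ actions and $O(\log(2N))$ states and stages. Every controller for it with $N$ nodes per stage has regret $\Omega(N^{-1/D})$.*

*Proof.* Let $\ell=\lceil\log_B(2N)\rceil$, and start with a blank label. At step $r<\ell$, a redraw sets the label to $(r,z_r)$, where $z_r$ is the digit observed at that step. Later redraws make the label blank. At stage $\ell+r$, action $a$ earns 1 if the label is $(r,a)$. The last $m$ digits determine the belief to within $k^m$, which gives $d=D$.

Choosing $a\ne z_r$ at stage $\ell+r$ loses $(1-k)k^{\ell-1}$. With $N$ nodes at stage $\ell$, a controller reproduces all $\ell$ digits with probability at most $NB^{-\ell}\le1/2$. Its regret is therefore $\Omega(k^\ell)=\Omega(N^{-1/D})$. $\square$

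Regret linear in the covering radius is thus correct for worst-case rewards. For $d=D$, small random offsets improve the best achievable rate from $N^{-1/D}$ to $N^{-2/(D-1)+o(1)}$.

## 7 Conclusion

For contracting POMDPs with perturbed rewards and $1\le d\le D$, regret $\epsilon$ can be achieved with $\epsilon^{-\frac d2(1-1/D)-o(1)}$ belief points per stage, and no smaller exponent holds for the whole class. A planner attains this rate by merging beliefs wherever it can certify that the discarded information has low value. The exponent separates the two effects of open-loop macro-actions: they shrink the reachable belief space, and they coarsen the resolution at which it must be represented.

Two cases remain outside our results. The lower bound is for undiscounted, stage-dependent models, and a fixed discount may allow a better exponent. The stationary upper bound covers time-invariant offsets only for $\gamma<1/2$ and uses periodic offsets otherwise.

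## Broader Impact

Smaller controllers are easier to inspect and to run on limited hardware. Our results concern exponents, the factor $K$ can be very large, and we report no experiments. In safety-critical use, the two guarantees should be kept apart: $r_H\le\Lambda\tau$ holds for every reward under Assumption 3.1, while the improved size and regret bounds hold on average over the offsets.

## References

[1] R. Atar and O. Zeitouni. Lyapunov exponents for finite state nonlinear filtering. *SIAM J. Control Optim.*, 1997.

[2] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*, 2006.

[3] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 1957.

[4] R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

[5] A.-m. Farahmand. Action-gap phenomenon in reinforcement learning. *NIPS*, 2011.

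[6] G. Flaspohler, N. Roy and J. W. Fisher III. Belief-dependent macro-action discovery in POMDPs using the value of information. *NeurIPS*, 2020.

[7] N. Golowich, A. Moitra and D. Rohatgi. Planning in observable POMDPs in quasipolynomial time. arXiv:2201.04735, 2022.

[8] W. S. Lee, N. Rong and D. Hsu. What makes some POMDP problems easy to approximate? *NIPS*, 2007.

[9] A. D. Kara and S. Yüksel. Near optimality of finite memory feedback policies in partially observed Markov decision processes. *JMLR*, 2022.

[10] D. Kong and V. Indelman. Open-loop POMDP simplification and safe skipping of replanning with formal performance guarantees. arXiv:2604.01352, 2026.

[11] E. Kutay, A. Eryilmaz and N. Shroff. Finite-memory control of POMDPs: fundamental limits and efficient design. arXiv:2611.03414, 2026.

[12] Z. Laouar, Q. H. Ho and Z. Sunberg. Leveraging the value of information in POMDP planning. arXiv:2604.01434, 2026.

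[14] R. Munos and A. Moore. Variable resolution discretization in optimal control. *Machine Learning*, 2002.

[15] J. Pineau, G. Gordon and S. Thrun. Point-based value iteration: an anytime algorithm for POMDPs. *IJCAI*, 2003.

[16] M. O. Rabin. Probabilistic automata. *Information and Control*, 1963.

[17] E. J. Sondik. The optimal control of partially observable Markov processes over the infinite horizon: discounted costs. *Operations Research*, 1978.

[18] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 2004.

[20] P. Walters. *An Introduction to Ergodic Theory*. Springer, 1982.

[21] R. Zhou and E. A. Hansen. An improved grid-based approximation algorithm for POMDPs. *IJCAI*, 2001.
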